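# EXACT PENALTY FUNCTIONS WITHOUT SPURIOUS STATIONARY POINTS: EXISTENCE AND OBSTRUCTION FOR COMPACT REGULAR FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

We consider nonlinear programs with $C^2$ constraints and a nonempty compact feasible set on which the Mangasarian–Fromovitz condition holds. We add to the $\ell_1$ penalty function an explicit $C^2$ term with one auxiliary variable. For small penalty parameters the sum is coercive, and its stationary points project exactly onto the Karush–Kuhn–Tucker points. The term is independent of the objective, but requires one nearly feasible point and some bounds on the constraints. Its stationary points are unbounded in the auxiliary variable.

A term with bounded stationary points (for polynomial constraints, a semialgebraic term) exists if and only if the Euler characteristics of the components of the feasible set have greatest common divisor one. The condition is necessary for every reformulation of topological degree one that depends continuously on the objective. When it holds, $n+1$ auxiliary variables suffice, and a semialgebraic term may need $n/2-2$.

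*Key words:* Nonlinear Programming, Exact Penalty Methods, Infeasible Stationary Points, Topological Degree.

## 1. Introduction

We study the problem

$$\begin{aligned}&\text{minimize}\quad f(x),\\ &\text{subject to}\quad \phi_i(x)=0,\ i\in E,\qquad \phi_i(x)\ge 0,\ i\in I,\end{aligned}\tag{1.1}$$

where the finitely many $\phi_i:\mathbf R^n\to\mathbf R$ are $C^2$. Throughout, the feasible set $X$ is nonempty and compact, and the Mangasarian–Fromovitz constraint qualification holds at each of its points. No qualification is imposed at infeasible points. The objective is $C^1$ with bounded gradient; the bound can be arranged by cutting $f$ off far from $X$.

Let $r_i=|\phi_i|$ for $i\in E$ and $r_i=\max(0,-\phi_i)$ for $i\in I$. The $\ell_1$ penalty function is

$$p(x,\mu)=f(x)+\frac1\mu\,v(x),\qquad v=\sum_i r_i .\tag{1.2}$$

Coleman and Conn [4] analyse the global convergence of a method for minimizing $p$. Its limit is a first-order point of $p$, which may be infeasible however small $\mu$ is. They therefore add an outer procedure that reduces $\mu$ or restarts, and observe that it carries no guarantee. The same reservation appears in most later global analyses.

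We ask whether this defect belongs to $p$ or to every unconstrained reformulation of (1.1). To repair it we use functions of the form

$$P(x,u,\mu)=p(x,\mu)+\frac1\mu\,w(x,u),\qquad u\in\mathbf R^k,\tag{1.3}$$

where $w$ is $C^2$ and depends only on the constraints. We call $w$ a *corrector* if there is a $\mu_0>0$ such that, whenever $\mu\sup\|\nabla f\|\le\mu_0$,

(P1) $P$ is coercive in $(x,u)$;

(P2) the $x$-components of its stationary points are exactly the Karush–Kuhn–Tucker (KKT) points of (1.1);

(P3) the $x$-components of its local (global) minimizers are exactly the local (global) solutions of (1.1).

Stationarity is meant in Clarke's sense. A stationary point whose $x$-component is not a KKT point is *spurious*. A corrector is *bounded* if the stationary points of all these functions $P$ lie in one bounded set.

Let $X_1,\dots,X_J$ be the components of $X$, and let $\chi$ denote the Euler characteristic. We prove the following.

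1. A corrector with $k=1$ always exists, and is given by a formula (Theorem 1).
2. A bounded corrector exists if and only if
$$\sum_j k_j\,\chi(X_j)=1\quad\text{for some integers }k_j .\tag{1.4}$$
For connected $X$ this means $\chi(X)=\pm1$. For polynomial constraints, (1.4) is also equivalent to the existence of a semialgebraic corrector (Theorem 2, Corollary 1).
3. The necessity of (1.4) does not depend on the form (1.3). It holds for any reformulation of degree one that depends continuously on the objective, including any continuous iteration on a compact convex state space (Theorem 3).
4. Under (1.4) one can take $k=n+1$. For some quadratic constraints satisfying (1.4), every semialgebraic corrector has $k\ge n/2-2$ (Theorem 4).

The earlier results known to us exclude spurious points by assuming a constraint qualification or descent condition at the infeasible points of the region considered; see Di Pillo and Grippo [6] and Dolgopolik [8]. Huyer and Neumaier [14] use one additional variable to obtain a smooth exact penalty function, under an assumption of this kind. Topological obstructions in the original variables are familiar, for example from the navigation functions of Koditschek and Rimon [15], and Theorem 4(1) is a standard argument of that type. In complexity theory, Goldberg and Hollender [10] connect the Euler characteristic with the search for zeros of vector fields. Hollender and Zampetakis [12] use periodic functions to show that finding stationary points on an unbounded domain is harder, in the black-box sense, than finding KKT points on a box. We know of no earlier form of Theorem 1 or of criterion (1.4).

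Section 2 motivates the constructions, Section 3 describes them, and Section 4 contains the proofs. Examples are given in Section 5.

## 2. Motivation

### 2.1. The neighbourhood of the feasible set

Let $d(x)$ be the distance from $x$ to $X$, and let $T=\{x\mid d(x)<\rho\}$, where $\rho$ is the small constant fixed in Lemma 1. We also use the $C^2$ measure of violation

$$e(x)=\sum_i r_i(x)^3 .$$

For small $\mu$, the function $p$ has no spurious stationary point in $T$. The difficulty lies outside $T$. Unless $X$ is contractible, it cannot be removed in the variables $x$ alone (Theorem 4).

Suppose we introduce a variable $t$ and add the term $-t$. All stationary points then disappear, but so does coercivity. We need a way of making the function rise again in $t$ that creates stationary points only over $T$.

### 2.2. The step, $\Gamma$

Choose the origin, a radius $R$ and a tolerance $\delta>0$ so that, with $B=\{\|x\|\le R+1\}$,

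$$T\subset\{\|x\|<R\},\qquad \{x\in B\mid e(x)\le\delta\}\subset T,\qquad e(0)\le\delta/2 .$$

Any feasible point can serve as the origin. Let $\sigma(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put

$$\psi(x)=\sigma(2e(x)/\delta-1)\quad(x\in B),\qquad \psi(x)=1\quad(x\notin B).$$

Then $\psi$ is $C^2$, vanishes near $X$ and at the origin, and equals $1$ outside $T$. Hence there is an $L>0$ with $\psi(x)\le q(x):=L\|x\|^2$ for all $x$. Define

$$\Gamma(x,t)=\sigma(t)\,q(x)+\sigma(t-1)\,[\psi(x)-q(x)]+\sigma(t-2)\,[1-\psi(x)].\tag{2.1}$$

As $t$ passes through $0,1,2,3$, the function $\Gamma(\cdot,t)$ passes through $0,q,\psi,1$. In the middle stage it is nonincreasing in $t$. Therefore $\partial_t\Gamma>0$ in only two cases:

(a) $0<t<1$ and $x\ne0$. Here $\nabla_x\Gamma=2L\sigma(t)x\ne0$.

(b) $2<t<3$ and $x\in T$. Here $\nabla_x\Gamma$ is a nonnegative multiple of $\nabla e(x)$, and $\Gamma(\cdot,t)$ is constant on $X$.

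A large weight on $\Gamma$ will exclude stationary points in case (a), and case (b) is harmless. Thus $\Gamma$ gains one unit of height without producing a spurious point. We also note that

$$\Gamma(x,t)\ge\sigma(t-2)\ge0,\qquad x^{\mathrm T}\nabla_x\Gamma(x,t)\ge0\quad\text{if }\|x\|\ge R.\tag{2.2}$$

### 2.3. The Euler characteristic

Repeating the step indefinitely restores coercivity. If instead the stationary points of a coercive function are bounded, their total topological degree is one. We shall see that those lying over $X_j$ contribute a multiple of $\chi(X_j)$, which gives (1.4).

Conversely, under (1.4) we can place signed copies of the $X_j$ in the auxiliary space so that they account for the whole degree. The rest of that space then carries a vector field without zeros. We make $w$ decrease along this field, and use finitely many steps to recover the lost height.

The steps are placed on disjoint transversal discs, as Wilson [22] places his plugs. The contrast between finitely and infinitely many copies was suggested by the Eilenberg swindle and by Thomason's classification of dense subcategories [21]. Neither is needed in the proofs.

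## 3. The penalty functions

Let $b(x)$ be a $C^2$ nondecreasing function of $\|x\|$ that vanishes for $\|x\|\le R$ and has radial derivative at least $2+\sum_i\|\nabla\phi_i(x)\|$ for $\|x\|\ge R+1$. For polynomial constraints we take a large multiple of a high power of $\max(0,\|x\|^2-R^2)$. Put

$$M=1+\max_{x\in B}\sum_i\|\nabla\phi_i(x)\| .$$

### 3.1. The staircase

For any feasible set, define

$$W(x,t)=b(x)-t+4\sum_{i=0}^\infty\Gamma(x,t-3i),\qquad w=K\,(W-\min W),\tag{3.1}$$

where $K\ge\max\{1,\,165\,M\sqrt L\,(R+1)^2\}$. At each $t$, all terms of the sum but at most one are identically $0$ or $1$. Thus $P$ costs one evaluation of $f$ and of the constraints.

### 3.2. The bounded construction

Assume (1.4), and let $u=(y,t)\in\mathbf R^n\times\mathbf R$.

*Step 1: Signed copies.* Put $X^0=X$ and $s_0=1$. By (1.4) we can choose components $X^1,\dots,X^{\bar l}$, with repetitions allowed, and signs $s_l=\pm1$ such that

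$$\sum_{l=0}^{\bar l}s_l\,\chi(X^l)=1.$$

Let $T^l$ be the part of $T$ that surrounds $X^l$. The sets

$$U_l=\{(y,t)\mid y\in T^l,\ e(y)\le\delta,\ |t-l|\le\tfrac14\}$$

are compact and disjoint. Choose a $C^2$ function $F\ge0$ that equals $\|u\|^2$ outside a ball and satisfies

$$F(y,t)=e(y)+l+s_l(t-l)^2\quad\text{near }U_l .$$

By Lemma 1, the stationary points of $F$ near $U_l$ form the set $X^l\times\{l\}$, and have degree $s_l\chi(X^l)$.

*Step 2: A field without zeros.* The open set $D=\mathbf R^{n+1}\setminus\bigcup_lU_l$ is connected. Indeed, each of its points can be moved in the $t$-direction to a half-integer level, and these levels are joined through $\|y\|>R$.

The zeros of $\nabla F$ in $D$ form a compact set of degree $1-\sum_l s_l\chi(X^l)=0$. By Hopf's theorem (Section 4.1) and smoothing, there is a smooth nowhere vanishing field $V$ on $D$ such that $V^{\mathrm T}\nabla F<0$ outside a compact set $C_0\subset D$.

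*Step 3: Disjoint discs.* Take finitely many flow boxes $\Delta\times[-2,2]\subset D$. Here $\Delta$ is a closed $n$-disc, the coordinates are $(\xi,s)$, and $V$ is a positive multiple of $\partial/\partial s$. Choose them so that the sets $\Delta'\times[-1,1]$ cover $C_0$, where $\Delta'$ is a closed disc in the interior of $\Delta$.

Treating the boxes in turn, we select in each one finitely many closed discs $\Delta_i\times\{h_i\}$, with $\Delta_i\subset\operatorname{int}\Delta$ and $-2<h_i<-1$. We require that the interiors of these $\Delta_i$ cover $\Delta'$, and that all selected discs, from all boxes, be disjoint.

This is possible because each segment $\{\xi\}\times[-2,-1]$ is transversal to the discs from earlier boxes, and so meets them in a finite set. Hence some disc around $\xi$, times some interval of heights, misses them. Take a finite subcover of $\Delta'$ and give its members distinct heights.

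*Step 4: Weights and phases.* In the box of disc $i$, define

$$\alpha_i=\Lambda\,[a_i(\xi)\beta_i(s)]^3,\qquad \tau_i=(s-h_i)/\eta .$$

Here $a_i\ge0$ is smooth and positive exactly on $\operatorname{int}\Delta_i$. The function $\beta_i\ge0$ is smooth and supported in $(-2,2)$, with $\beta_i'\le0$ on $[h_i,2]$ and $\beta_i'<0$ on $[-1,1]$. Extend $\alpha_i$ by zero and $\tau_i$ smoothly. For small $\eta$ and large $\Lambda$:

(R1) the compact sets $\operatorname{supp}\alpha_i\cap\{0\le\tau_i\le3\}$ are disjoint;

(R2) $V^{\mathrm T}\nabla\tau_i>0$ on $\operatorname{supp}\alpha_i$, which is a compact subset of $D$;

(R3) $V^{\mathrm T}\nabla F+\sum_i\Gamma(x,\tau_i)\,V^{\mathrm T}\nabla\alpha_i<0$ for all $x\in B$ and $u\in D$.

To verify (R3), note that each term of the sum is nonpositive, since $\Gamma=0$ where $s\le h_i$. At each point of $C_0$, some term has $\Gamma=1$ and $V^{\mathrm T}\nabla\alpha_i<0$. Compactness now gives $\Lambda$.

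*Step 5: Assembly.* Let $\zeta\ge0$ be $C^2$, supported in the interior of $\bigcup_lU_l$, and equal to $1$ on an open set $U^\circ$ containing all the sets $X^l\times\{l\}$. Define

$$W(x,u)=b(x)+F(u)+\epsilon\,\zeta(u)\|x-y\|^2+\sum_i\alpha_i(u)\,\Gamma(x,\tau_i(u)),\qquad w=KW.\tag{3.2}$$

Since $\nabla F\neq0$ on the compact set $\bigcup_lU_l\setminus U^\circ$, we can fix $\epsilon>0$ so small that $\nabla_uW\ne0$ there for all $x\in B$. The constant $K\ge1$ is chosen last.

## 4. Exactness results

### 4.1. Definitions and assumptions

(i) For $x\in X$, let

$$N(x)=\Big\{-\sum_i\lambda_i\nabla\phi_i(x)\ \Big|\ \lambda_i\ge0\text{ and }\lambda_i\phi_i(x)=0\text{ for }i\in I\Big\}.$$

Then $x$ is a KKT point when $-\nabla f(x)\in N(x)$, and $\partial v(x)\subset N(x)$.

(ii) Under our assumptions $X$ is prox-regular, and so has positive reach [9, 18, 20]. Thus, for all small $\rho$, each $y\in T$ has a unique nearest point $\pi(y)\in X$, and $y\mapsto(\pi(y),y-\pi(y))$ is a homeomorphism of $T$ onto

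$$\{(x,\nu)\mid x\in X,\ \nu\in N(x),\ \|\nu\|<\rho\}.$$

Also $\nabla(d^2/2)=\mathrm{id}-\pi$ on $T$. In particular $X$ has finitely many components, and we write $T_j=\pi^{-1}(X_j)$. By Robinson's error bound [19], $v\ge\kappa d$ on $T$ for some $\kappa>0$.

(iii) A *field* is an upper semicontinuous map with nonempty compact convex values. A field from an open subset of $\mathbf R^N$ to $\mathbf R^N$, with compact zero set, has a *degree* at $0$ [3]. This has the usual properties of Brouwer's degree. In particular it is invariant under homotopies whose zeros form a compact set.

(iv) We use two classical theorems [11]. By the Poincaré–Hopf theorem, a continuous field pointing outwards on the boundary of a compact $C^1$ domain has degree equal to the Euler characteristic of the domain. By Hopf's theorem, a continuous field of degree zero on a connected open set can be altered on a compact subset so that it has no zeros.

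### 4.2. Existence

**Lemma 1.** *For small $\rho$ there are constants $0<c\le\min(1,\kappa)$ and $C$ such that, for $x\in T$,*

(1) *$g^{\mathrm T}(x-\pi(x))\ge c\,d(x)$ for all $g\in\partial v(x)$,*

(2) *$\nabla e(x)^{\mathrm T}(x-\pi(x))\ge c\,d(x)^3$,*

(3) *$\nabla e(x)^{\mathrm T}(x-z)\ge-C\|\nabla e(x)\|\,\|x-z\|^2$ for all $z\in X$.*

*Moreover, both $\mathrm{id}-\pi$ and $\nabla e$ have degree $\chi(X_j)$ on $T_j$.*

**Proof.** Each $r_i$ is a convex Lipschitz function of $\phi_i$ and vanishes on $X$. By Taylor's theorem,

$$g_i^{\mathrm T}(x-z)\ge r_i(x)-C_1\|x-z\|^2\qquad(g_i\in\partial r_i(x),\ z\in X).\tag{4.1}$$

Summing with $z=\pi(x)$ gives (1) for small $\rho$.

Next, $\nabla e=\sum_i3r_i^2g_i$. The error bound gives $\sum_ir_i^3\ge c_1d^3$, while $\sum_ir_i^2\le C_2d^2$. Hence (4.1) gives (2) for small $\rho$. It also bounds the left side of (3) below by $-3C_1C_2d^2\|x-z\|^2$. Since (2) implies $\|\nabla e\|\ge cd^2$, we obtain (3).

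Finally, $\mathrm{id}-\pi$ is an outward normal on the boundary of $T_j\cap\{d\le\rho/2\}$. This compact $C^1$ domain retracts by deformation onto $X_j$, so the degree is $\chi(X_j)$. By (2), the linear homotopy to $\nabla e$ has no zeros outside $X$. ∎

In the rest of this subsection $\mu_0=c/2$ and $\mu\sup\|\nabla f\|\le\mu_0$. The next lemma is the classical local theory.

**Lemma 2.** (1) *If $x\in T$, $\gamma\ge0$ and $0\in\mu\nabla f(x)+\partial v(x)+\gamma\nabla e(x)$, then $x$ is a KKT point.*

(2) *Every KKT point is a stationary point of $p$, and every local solution is a local minimizer of $p$.*

**Proof.** For (1), take the inner product with $x-\pi(x)$. Lemma 1 gives $0\ge\frac12c\,d(x)$. So $x\in X$, $\nabla e(x)=0$ and $-\nabla f(x)\in N(x)$.

For (2), the error bound gives $p(y,\mu)\ge f(\pi(y))$ on $T$. For $y$ near a local solution $x$, the right side is at least $f(x)$. For $y$ near a KKT point $x$, it is at least $f(x)-\mathrm o(\|y-x\|)$. ∎

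**Lemma 3.** *We assume that*

(i) *$w\ge0$, and for each $x\in X$ there is a $u$ with $w(x,u)=0$,*

(ii) *$P$ is coercive,*

(iii) *at each stationary point $(x,u)$ of $P$, the point $x$ is a KKT point, and there is a continuous map $\hat u$ with $\hat u(x)=u$ such that $w(x',\hat u(x'))$ is constant for $x'\in X$ near $x$.*

*Then* (P1)–(P3) *hold.*

**Proof.** At a zero of $w$ we have $\nabla w=0$. By Lemma 2, KKT points and local solutions therefore lift to stationary points and local minimizers of $P$.

If $(x,u)$ is a local minimizer of $P$, comparison with $(x',\hat u(x'))$ shows that $x$ is a local solution.

A global minimizer $(x,u)$ of $P$ exists and has $x\in X$. Its value is thus at least $f(x)\ge\min_Xf$. By (i), every global solution lifts to a point of value $\min_Xf$. This gives the global part of (P3). ∎

One observation applies to both constructions. By (2.2) and the choice of $b$,

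$$x^{\mathrm T}g>0\quad\text{for all } g\in\mu\nabla f(x)+\partial v(x)+K\nabla_xW,\quad\text{if }\|x\|\ge R+1.\tag{4.2}$$

For (3.2) we also use that $\|y\|<R$ where $\zeta\neq0$. Hence every stationary point of $P$ satisfies

$$x\in B,\qquad\nabla_uW=0,\qquad\|\nabla_xW\|\le M/K.\tag{4.3}$$

**Theorem 1.** *We assume that*

(1) *the constraints are $C^2$, and $X$ is nonempty and compact,*

(2) *the Mangasarian–Fromovitz condition holds on $X$.*

*Then the function $w$ of* (3.1) *is a corrector with one auxiliary variable.*

**Proof.** *Part 1* [Assumptions (i) and (ii) of Lemma 3 hold.] Put

$$\omega(t)=-t+4\sum_{i\ge0}\sigma(t-3i-2).$$

Then $\omega(t+3)=\omega(t)+1$ for $t\ge0$, and $\omega'=-1$ on $(-\infty,2]$ and at $3$. So $\omega$ is coercive and attains its minimum at some $t^*\in(2,3)$. By (2.2), $W\ge b(x)+\omega(t)$, with equality on $X\times\{t^*\}$. Since $\mu f+Kb$ is coercive in $x$, both assumptions follow.

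*Part 2* [Assumption (iii) holds.] Let $(x,t)$ be stationary. Then $4\,\partial_t\Gamma(x,s)=1$, where $s=t-3i\in(0,3)$ for some $i\ge0$. So we are in case (a) or (b) of Section 2.2.

In case (a), $4L\sigma'(s)\|x\|^2=1$. Since $\sigma'(s)\le30s^2$ and $\sigma(s)\ge s^3$, the radial derivative of $W$ is at least

$$8L\sigma(s)\|x\|\ \ge\ \frac{8L\|x\|}{(120L\|x\|^2)^{3/2}}\ >\ \frac1{165\sqrt L\,(R+1)^2}\ \ge\ \frac MK .$$

This contradicts (4.3).

In case (b), $x\in T$ and $\nabla_xW$ is a nonnegative multiple of $\nabla e(x)$. By Lemma 2, $x$ is a KKT point. Also $W(\cdot,t)$ is constant on $X$, so we may take $\hat u\equiv t$. ∎

**Theorem 2.** *We assume* (1) *and* (2) *of Theorem 1, and condition* (1.4). *Then, for large $K$, the function $w$ of* (3.2) *is a bounded corrector with $n+1$ auxiliary variables. If the $\phi_i$ are polynomials, $w$ can be chosen semialgebraic.*

**Proof.** We have $W\ge0$, and $W(x,(x,0))=0$ for $x\in X$. Also $W\ge b(x)+F(u)$, so $P$ is coercive. By (4.3), all stationary points lie in the compact set

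$$Z=\{(x,u)\mid x\in B,\ \nabla_uW(x,u)=0\},$$

which is independent of $f$, $\mu$ and $K$. We verify assumption (iii) of Lemma 3.

*Part 1* [$Z$ splits into three compact sets.] For $u\in D$, the quantity $V^{\mathrm T}\nabla_uW$ equals the left side of (R3) plus

$$\sum_i\alpha_i\,\partial_t\Gamma(x,\tau_i)\,V^{\mathrm T}\nabla\tau_i .$$

So if $(x,u)\in Z$ and $u\in D$, some $i$ has $\alpha_i(u)>0$ and $\partial_t\Gamma(x,\tau_i(u))>0$. By (R1), no other term of the sum in (3.2) depends on $x$ at this $u$. Let $Z_a$ and $Z_b$ be the sets of such points with $0<\tau_i<1$ and $2<\tau_i<3$ respectively.

By the choice of $\epsilon$, the remaining points of $Z$ have $u\in U^\circ$. Call this set $Z_c$. The three sets are disjoint and relatively open in $Z$, and hence compact.

*Part 2* [The sets $Z_a$ and $Z_b$.] On $Z_a$ we have $x^{\mathrm T}\nabla_xW>0$, by case (a). By compactness and (4.3), $Z_a$ contains no stationary point when $K$ is large. On $Z_b$, case (b) and Lemma 2 give assumption (iii), with $\hat u$ constant.

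*Part 3* [The set $Z_c$.] Here $u=(y,l)$ for some $l$, and

$$\nabla e(y)=2\epsilon(x-y),\qquad\nabla_xW=\nabla b(x)+2\epsilon(x-y).$$

Since $\nabla b(x)^{\mathrm T}(x-y)\ge0$, at a stationary point (4.3) gives

$$\|\nabla e(y)\|=2\epsilon\|x-y\|\le M/K.$$

By Lemma 1(2), $d(y)$ and $d(x)$ tend to zero as $K\to\infty$, uniformly over such points. For large $K$ we therefore have $x\in T$ and

$$0=\mu\nabla f(x)+g+K\nabla e(y),\qquad g\in\partial v(x).$$

Take the inner product with $x-\pi(x)=(x-y)+(y-\pi(x))$. By Lemma 1(1) and (3),

$$\begin{aligned}0&\ge\tfrac12c\,d(x)+2K\epsilon\|x-y\|^2-CM\|y-\pi(x)\|^2\\&\ge\big(\tfrac12c-2CM\,d(x)\big)\,d(x)+(2K\epsilon-2CM)\|x-y\|^2 .\end{aligned}$$

Both coefficients are positive for large $K$. Hence $y=x\in X$ and $\nabla e(y)=0$, so $x$ is a KKT point. Take $\hat u(x')=(x',l)$.

*Part 4* [Semialgebraic choice.] For polynomial constraints, $e$, $\psi$, $b$ and $\Gamma$ are semialgebraic. The functions $F$ and $\zeta$ can be built with semialgebraic $C^2$ partitions of unity.

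Of $\alpha_i\ge0$ and $\tau_i$ we have used only (R1)–(R3). These persist under small $C^1$ changes that do not enlarge the supports of the $\alpha_i$. On a large ball containing these supports, approximate $\tau_i$ by a polynomial. On the same ball, choose a polynomial $\vartheta_i$ within $\eta'/2$, in the $C^1$ norm, of the smooth function $\alpha_i^{1/3}-\eta'$. Replace $\alpha_i$ by $\max(0,\vartheta_i)^3$ in the ball and by zero outside. For small $\eta'>0$ this change is of the permitted kind. ∎

### 4.3. The obstruction

The following lemma is well known for smooth functions [1]. The argument is Krasnosel'skii's.

**Lemma 4.** *If $P:\mathbf R^N\to\mathbf R$ is locally Lipschitz and coercive, and its stationary points are bounded, then $\partial P$ has degree one.*

**Proof.** Let $S$ be a compact neighbourhood of the stationary set. A partition of unity gives a bounded smooth field $Y$, vanishing on the stationary set, with $g^{\mathrm T}Y(z)>0$ for all $z\notin S$ and $g\in\partial P(z)$. By linear homotopy, $Y$ and $\partial P$ have the same degree.

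Take $c'>\max_SP$ and a closed ball whose interior contains $\{P\le c'\}$. The flow $\Phi_t$ of $-Y$ strictly decreases $P$ outside $S$. So no boundary point of the ball is periodic, and some $\Phi_{t_1}$ maps the ball into $\{P\le c'\}$. The homotopy $(\mathrm{id}-\Phi_t)/t$ joins $Y$ to a positive multiple of $\mathrm{id}-\Phi_{t_1}$, which has degree one on the ball. ∎

We now allow any reformulation, with any number of variables and any continuous rule for reading off $x$. The proof is an elementary relative of Dold's transfer [7].

**Theorem 3.** *In addition to* (1) *and* (2) *of Theorem 1, we assume that*

(3) *$f_\theta(x)=a^{\mathrm T}x+\sum_{l=1}^{s-n}a'_lf_l(x)$ for $\theta=(a,a')\in\mathbf R^s$, where $s\ge n$ and the $f_l$ are fixed $C^1$ functions,*

(4) *$\Omega$ is $\mathbf R^s$ with a closed set removed that is empty or has topological dimension at most $s-n-2$; or else $s=n$ and $\Omega$ is an open ball about $0$,*

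(5) *$\mathcal U\subset\mathbf R^N$ is open, and $G$ is a field on $\Omega\times\mathcal U$ with values in $\mathbf R^N$ whose zeros over each compact subset of $\Omega$ form a compact set,*

(6) *$G(\theta,\cdot)$ has degree one for each $\theta\in\Omega$,*

(7) *$\hat x:\Omega\times\mathcal U\to\mathbf R^n$ is continuous, and $\hat x(\theta,z)$ is a KKT point for $f_\theta$ whenever $0\in G(\theta,z)$.*

*Then* (1.4) *holds.*

**Proof.** *Part 1* [The pairs consisting of an objective and a KKT point form one connected open subset of $\mathbf R^s$ for each $X_j$.] For $y\in T$, put $\nu(y)=(y-\pi(y))/(\rho-d(y))$. Then $y\mapsto(\pi(y),\nu(y))$ is a homeomorphism of $T$ onto $\{(x,\nu)\mid x\in X,\ \nu\in N(x)\}$. Its inverse is $(x,\nu)\mapsto x+\rho\nu/(1+\|\nu\|)$. Define

$$Q(y,a')=\Big(-\nu(y)-\sum_la'_l\nabla f_l(\pi(y)),\ a'\Big).$$

The map $(y,a')\mapsto(Q(y,a'),\pi(y))$ is a homeomorphism of $T\times\mathbf R^{s-n}$ onto the set of pairs $(\theta,x)$ such that $x$ is a KKT point for $f_\theta$.

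The map $Q$ is proper, and remains so as the sum is scaled to zero. By Lemma 1, its degree on $T_j\times\mathbf R^{s-n}$, at any value, is $(-1)^n\chi(X_j)$.

Let $O_j$ be the part of $Q^{-1}(\Omega)$ in $T_j\times\mathbf R^{s-n}$, and let $O=\bigcup_jO_j$. If $\Omega$ is a ball, $O_j$ is a thinner tube around $X_j$, and is connected. Otherwise, let $\Sigma$ be the removed set. The closed set $Q^{-1}(\Sigma)$ embeds in $\Sigma\times X$, so it is empty or has dimension at most $s-2$. Such a set cannot disconnect a connected open subset of $\mathbf R^s$ [13]. So $O_j$ is again connected.

*Part 2* [Each $O_j$ carries an integer $k_j$.] Let $Z$ be the zero set of $G$. Define

$$h(\theta,z)=\Big(x+\frac{\rho\nu}{1+\|\nu\|},\ a'\Big),\qquad\text{where } x=\hat x(\theta,z),\quad\nu=-\nabla f_\theta(x).$$

By (7),

$$h(\theta,z)\in O\quad\text{and}\quad Q(h(\theta,z))=\theta\qquad\text{on }Z.\tag{4.4}$$

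With (5), this shows that $Z\cap h^{-1}(S)$ is compact for every compact $S\subset O$. Hence, for $o\in O$, the field $(h-o,\,G)$ on $\Omega\times\mathcal U$ has a degree. This degree is constant as $o$ moves along a path in $O$. Let $k_j$ be its value on $O_j$.

*Part 3* [Counting.] Fix $\theta_0\in\Omega$. By (6), the field $(\theta-\theta_0,\,G)$ has degree one. By (4.4), the linear homotopy to $(Q\circ h-\theta_0,\,G)$ on $h^{-1}(O)$ leaves its zero set unchanged.

Alter $Q$ on a compact subset of $O$ to obtain a continuous map $\tilde Q$ that takes the value $\theta_0$ at only finitely many points $o_i$, near which it is smooth with nonsingular derivative. By Part 2, the zeros remain in a compact set as $Q$ is deformed linearly to $\tilde Q$.

Near each $o_i$ we may further deform $\tilde Q$ to its linearization. The zeros with $h=o_i\in O_j$ then contribute $k_j\operatorname{sgn}\det\tilde Q'(o_i)$. By additivity and Part 1,

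$$1=\sum_jk_j\sum_{o_i\in O_j}\operatorname{sgn}\det\tilde Q'(o_i)=(-1)^n\sum_jk_j\,\chi(X_j).\qquad∎$$

**Corollary 1.** *Assume* (1) *and* (2) *of Theorem 1. The following are equivalent, where $a$ ranges over some ball about $0$ in $\mathbf R^n$.*

(A) *Condition* (1.4) *holds.*

(B) *A bounded corrector exists.*

(C) *There are locally Lipschitz functions $P_a$ on some $\mathbf R^N$, with $\partial P_a(z)$ upper semicontinuous in $(a,z)$, such that $P_0$ is coercive with bounded stationary set, and a continuous map $\hat x(a,z)$ sends every stationary point of $P_a$ to a KKT point for the objective $a^{\mathrm T}x$.*

(D) *There are self-maps $A_a$ of a nonempty compact convex set in some $\mathbf R^N$, jointly continuous in $(a,z)$, such that a continuous map $\hat x(a,z)$ sends every fixed point of $A_a$ to a KKT point for $a^{\mathrm T}x$.*

*For polynomial constraints these are also equivalent to the existence of a semialgebraic corrector.*

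**Proof.** Theorem 2 shows that (A) implies (B), and supplies the semialgebraic corrector.

Given a corrector, put $P_a=a^{\mathrm T}x+v+w$. If $w$ is a bounded corrector, this gives (C). If $v$ and $w$ are semialgebraic, $P_0$ has finitely many stationary values [2]. Since $P_0$ is coercive, its stationary set is bounded, and (C) holds again.

Assume (C), and let $\mathcal U$ be an open ball containing the stationary points of $P_0$. For small $a$, the field $\partial P_a$ has no zero on the boundary of $\mathcal U$. By Lemma 4 it has degree one on $\mathcal U$. Theorem 3 gives (A).

Assume (D), and let $\Pi$ be the projection onto the convex set. The field $z-A_a(\Pi z)$ has degree one, and its zeros are the fixed points of $A_a$. Theorem 3, applied with $\hat x(a,\Pi z)$, gives (A).

Finally, assume (A) and take $w$ from (3.2). Let $S=B\times\{\|u\|\le R'\}$, with $R'$ large. Form the convex model of $P_a$ at $z$ by linearizing $w$ and the $\phi_i$. Let $A_a(z)$ minimize this model plus $\frac12\|z'-z\|^2$ over $z'\in S$. This map is continuous, and its fixed points are the stationary points of $P_a$ relative to $S$. None lies on the boundary, by (4.2) and because $\nabla_uW=2u$ for large $u$. This gives (D). ∎

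### 4.4. The number of auxiliary variables

**Theorem 4.** (1) *Under the assumptions of Theorem 1, a corrector with $k=0$ exists only if $X$ is contractible.*

(2) *Let $n=2m+2\ge8$, let $\mathbf e_1$ be the first coordinate vector, and let $X$ be given by*

$$\|x\|^2\le36,\qquad x_1^2+\dots+x_{m+1}^2\ge1,\qquad\|x-4\mathbf e_1\|^2\ge1 .$$

*Then* (1.4) *holds, but every semialgebraic corrector has $k\ge n/2-2$.*

**Proof.** For (1), take $f=0$. Then $X$ is both the stationary set and the set of global minimizers of $P$. In the proof of Lemma 4, choose $S$ and $c'$ so that $\{P\le c'\}\subset T$. The flow fixes $X$, so $\pi\circ\Phi_{t_1}$ retracts a ball onto $X$. Hence $X$ is contractible.

For (2), the active gradients are linearly independent and $\operatorname{int}X$ is connected. The first two constraints define a set homotopy equivalent to an $m$-sphere, and the third removes an interior ball of even dimension. So $\chi(X)=(-1)^m$.

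Suppose that $w$ is a semialgebraic corrector with $k\le m-2$. By adding squares of new variables we may assume $k=m-2$.

*Part 1* [Some objective has exactly three KKT points, which are interior and nondegenerate, with Morse indices $0$, $m$, $2m+1$.] Direct calculation shows that the KKT points of $f_0=\|x+2\mathbf e_1\|^2$ are $-2\mathbf e_1$, $\mathbf e_1$ and $5\mathbf e_1$. The first is an interior minimizer. The other two each have one active constraint, with multipliers $3$ and $7$. Their projected Lagrangian Hessians are nonsingular, with indices $m$ and $n-1$.

Put $f=f_0+\eta^{-3}\sum_i\max(0,\eta-\phi_i)^3$, cut off far from $X$. At a KKT point of $f$ we have $\nabla f_0=\sum_i\lambda_i\nabla\phi_i$, with $\lambda_i=0$ when $\phi_i\ge\eta$. By linear independence, $\lambda$ stays bounded as $\eta\to0$. Since $\phi_i=0$ would force $\lambda_i\ge3/\eta$, the point is interior.

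As $\eta\to0$, these pairs $(x,\lambda)$ approach KKT pairs of $f_0$. Near a boundary pair, the equation $\phi_i=0$ is replaced by $\phi_i=\eta-\eta^{3/2}(\lambda_i/3)^{1/2}$. The implicit function theorem gives exactly one solution. There, $\nabla^2f$ is the Lagrangian Hessian plus a positive multiple of $\nabla\phi_i\nabla\phi_i^{\mathrm T}$, of order $\eta^{-3/2}$. So it is nonsingular with the stated index. Fix a small $\eta$, and denote the point of index $j$ by $x^j$.

*Part 2* [A degree that does not depend on $x$.] Suppose $x\in\operatorname{int}X$ and $\nabla_uw(x,u)=0$. Then

$$\nabla_xw(x,u)=0\quad\text{or}\quad\|\nabla_xw(x,u)\|>\mu_0 .\tag{4.5}$$

Otherwise, for $\mu=1$, the linear objective with gradient $-\nabla_xw(x,u)$ would make $(x,u)$ a spurious stationary point.

Let $Z_x=\{u\mid\nabla w(x,u)=0\}$. As in Corollary 1, these sets are uniformly bounded for $x\in\operatorname{int}X$, and $w$ takes finitely many values on them. By (4.5), $Z_x$ is the zero set of $\nabla_uw(x,\cdot)$ in $\{u\mid\|\nabla_xw(x,u)\|<\mu_0\}$. By homotopy invariance, its degree $k^*$ is the same for all $x\in\operatorname{int}X$.

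*Part 3* [The Morse relation.] Take $f$ from Part 1 and $\mu$ small. The stationary set of $P$ is $\bigcup_j\{x^j\}\times Z_{x^j}$. Split it into finitely many compact pieces according to $j$ and the value of $w$.

Consider a flow that is the negative gradient flow of $\mu P$ near these pieces and strictly decreases $P$ elsewhere. The pieces form a Morse decomposition of its global attractor, and large sublevel sets of $P$ are contractible. By the Morse relation of Conley and Zehnder [5], the Poincaré polynomials of the Conley indices of the pieces sum to $1+(1+t)H(t)$, where $H$ has nonnegative coefficients.

Near a piece over $x^j$, consider the functions

$$\mu f(x)+w\big(x^j+s(x-x^j),u\big),\qquad0\le s\le1 .$$

By (4.5), a nearby stationary point of any of them has $\nabla f(x)=0$, and so belongs to the piece. The function is constant on the piece. Hence the piece is an isolated invariant set of the gradient flow for every $s$, and its Conley index does not change.

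At $s=0$ the flow is a product. So the Poincaré polynomial is $t^j$ times that of an isolated invariant set in $\mathbf R^k$. The latter polynomial has degree at most $k$, and its value at $-1$ is the local degree of $\nabla_uw(x^j,\cdot)$ [16]. Summing over the pieces gives

$$A_0(t)+t^mA_m(t)+t^{2m+1}A_{2m+1}(t)=1+(1+t)H(t),$$

where each polynomial $A_j$ has degree at most $m-2$ and $A_j(-1)=k^*$.

The left side has no term in $t^{m-1}$ or $t^{2m}$. So $H$ has no term in $t^{m-2}$, $t^{m-1}$, $t^{2m-1}$ or $t^{2m}$. The identity therefore separates, giving $A_0=1+(1+t)H_0$ and $t^mA_m=(1+t)H_1$ for some polynomials $H_0$, $H_1$. At $t=-1$ these give both $k^*=1$ and $k^*=0$, a contradiction. ∎

## 5. Examples

*Equality constraints.* Suppose $I=\emptyset$ and $|E|<n$. Each $X_j$ is then a closed manifold of positive dimension with trivial normal bundle. Its top Stiefel–Whitney class vanishes, so $\chi(X_j)$ is even [17, §11]. Thus (1.4) fails for *every* compact regular equality constrained problem with at least one degree of freedom. None of the reformulations in Corollary 1 exists for such a problem, although the staircase (3.1) does.

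The failure is not confined to the zero objective. On the unit sphere with $n\ge2$, the quadratic objectives that are constant on $X$ form a subspace of codimension at least $n+2$. By Theorem 3, the obstruction remains when they are excluded.

*Obstacles.* Let $X$ be a closed disc in the plane from which $h$ open discs are removed, their closures being disjoint and interior. Then $\chi(X)=1-h$. A semialgebraic corrector exists exactly when $h=0$ or $h=2$. For $h=2$ it must use auxiliary variables.

## 6. Concluding remarks

Consider any method that does not increase its objective and whose accumulation points are stationary. Applied to (1.3) with the corrector (3.1) and one fixed small $\mu$, it has bounded iterates from every starting point, and every accumulation point gives a KKT point of (1.1). Near each stationary point, $P$ is $p$ plus a function of $t$ alone, so the local structure in $x$ is that of the $\ell_1$ function.

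These results concern existence, and we make no claim of numerical efficiency. The staircase requires a nearly feasible point and bounds on the constraints; in effect it builds the restart suggested in [4] into the function. The bounded construction also uses global information about $X$. When (1.4) fails, Corollary 1 shows that an iteration on a compact convex state space must either be discontinuous or have a spurious fixed point for some linear objective.

For even $n\ge8$, the worst-case number of auxiliary variables needed by a semialgebraic corrector lies between $n/2-2$ and $n+1$. We have not determined it.

## References

[1] H. Amann, "A note on degree theory for gradient mappings", *Proceedings of the American Mathematical Society* 85 (1982) 591–595.

[2] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, "Clarke subgradients of stratifiable functions", *SIAM Journal on Optimization* 18 (2007) 556–572.

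[3] A. Cellina and A. Lasota, "A new approach to the definition of topological degree for multi-valued mappings", *Atti della Accademia Nazionale dei Lincei, Rendiconti* 47 (1969) 434–440.

[4] T.F. Coleman and A.R. Conn, "Nonlinear programming via an exact penalty function: Global analysis", *Mathematical Programming* 24 (1982) 137–161.

[5] C. Conley and E. Zehnder, "Morse-type index theory for flows and periodic solutions for Hamiltonian equations", *Communications on Pure and Applied Mathematics* 37 (1984) 207–253.

[6] G. Di Pillo and L. Grippo, "Exact penalty functions in constrained optimization", *SIAM Journal on Control and Optimization* 27 (1989) 1333–1360.

[7] A. Dold, "The fixed point transfer of fibre-preserving maps", *Mathematische Zeitschrift* 148 (1976) 215–244.

[8] M.V. Dolgopolik, "A unifying theory of exactness of linear penalty functions", *Optimization* 65 (2016) 1167–1202.

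[9] H. Federer, "Curvature measures", *Transactions of the American Mathematical Society* 93 (1959) 418–491.

[10] P.W. Goldberg and A. Hollender, "The Hairy Ball problem is PPAD-complete", arXiv:1902.07657 (2019).

[11] M.W. Hirsch, *Differential topology* (Springer, New York, 1976).

[12] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization", arXiv:2310.09157 (2023).

[13] W. Hurewicz and H. Wallman, *Dimension theory* (Princeton University Press, Princeton, 1941).

[14] W. Huyer and A. Neumaier, "A new exact penalty function", *SIAM Journal on Optimization* 13 (2003) 1141–1158.

[15] D.E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary", *Advances in Applied Mathematics* 11 (1990) 412–442.

[16] C.K. McCord, "On the Hopf index and the Conley index", *Transactions of the American Mathematical Society* 313 (1989) 853–860.

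[17] J.W. Milnor and J.D. Stasheff, *Characteristic classes* (Princeton University Press, Princeton, 1974).

[18] R.A. Poliquin, R.T. Rockafellar and L. Thibault, "Local differentiability of distance functions", *Transactions of the American Mathematical Society* 352 (2000) 5231–5249.

[19] S.M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems", *SIAM Journal on Numerical Analysis* 13 (1976) 497–513.

[20] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[21] R.W. Thomason, "The classification of triangulated subcategories", *Compositio Mathematica* 105 (1997) 1–27.

[22] F.W. Wilson, "On the minimal sets of non-singular vector fields", *Annals of Mathematics* 84 (1966) 529–536.
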